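\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\title{Emergency Frequency Control with Proximal Handover in Linearized Hybrid AC-DC Systems: An Exact Convergence Criterion under Control Center Outages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Shen and Wang proposed an emergency frequency control (EFC) strategy that runs a semi-distributed law while the control center works and a fully-distributed law while it is down. They stated asymptotic convergence for each law separately. This paper treats the strategy as a whole, in the same linearized model with quadratic costs and feasible steady-state line limits. We show that the fully-distributed law can sustain undamped controller oscillations, and that restarting it from the last values of the center can make the frequency unbounded. We then give a handover rule that adds an arbitrarily small proximal term to the equations of the center and leaves the fully-distributed law unchanged. Under this rule, for any measurable pattern of complete outages, all trajectories converge if and only if an eigenvector condition holds or the total operating time of the center is infinite. Convergence is exponential in elapsed time in the first case and in operating time in the second. After a transient proportional to the initial distance, the rate depends on neither the initial state nor the outage pattern. The eigenvector condition holds for almost all gains. No dwell time, strict complementarity or uniqueness of multipliers is required.
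\end{abstract}

\begin{IEEEkeywords}
Multi-infeed hybrid AC-DC system, emergency frequency control, control center failure, arbitrary switching, exponential convergence.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation}

In a multi-infeed hybrid AC-DC (MIDC) system, HVDC links can help the generators to cover a large power imbalance. The EFC strategy of Liu, Shen and Wang \cite{liu} coordinates these units so that, in steady state, the frequency is nominal, the regulation cost is minimal and the line flows respect prescribed transient stability limits. A control center normally computes the controller variables of the AC buses. When it fails, the buses integrate these variables themselves.

The main stability result, \cite[Theorem 3]{liu}, asserts that under the fully-distributed law the trajectories starting in some domain converge to an equilibrium. The same is indicated for the semi-distributed law. Two issues remain.

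\textit{1) Failure and Recovery of the Center}. The strategy is designed to change laws, but the analysis keeps one law in force forever and gives no rate. Stability of both laws does not imply stability when they alternate.

\textit{2) Passive Buses}. Buses without an actuator carry controller states that are not damped directly. These states can oscillate forever, so the conclusion of \cite[Theorem 3]{liu} needs an additional hypothesis.

This paper finds the exact hypothesis. With a suitable handover rule, it then proves exponential convergence from every initial state, uniformly over all failure patterns.

\subsection{Literature Review}

The related work falls into three groups. The first concerns primal-dual frequency control with line limits. Virtual phase angles are due to Mallada, Zhao and Low \cite{mallada}. Asymptotic convergence with further operational constraints is proved in \cite{wang}, and stability under communication delays in \cite{li}. Chen, Zhao and Li \cite{chen} prove global exponential convergence when every bus has a controllable load and the inequality constraints are dropped. These results concern a fixed control law.

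The second group concerns general saddle-point dynamics. Holding and Lestas \cite{holding} show that the limiting motions of projected dynamics solve a linear equation on the minimal face containing the equilibria. They derive convergence criteria, and observe that an active constraint with zero reaction can remove an oscillation. Their work is the closest precedent for our eigenvector condition, but it does not address rates or switching. For continuous augmented-Lagrangian dynamics, semi-global exponential stability is proved in \cite{tang} under linear independence of the active constraints, and in \cite{ozaslan} by error bounds without rank conditions. A rescaling argument in \cite[Lemma L.4]{games} passes from asymptotic to exponential convergence for continuous piecewise affine fields on a polytope. The field considered here is discontinuous in both the state and time. Proximal regularization as a remedy for saddle-point oscillations is studied in \cite{gold,you}, and our handover rule borrows this idea.

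The third group concerns changes of control architecture. Distributed averaging control with a changing communication topology is analyzed in \cite{schiffer}, without line limits. Transitions between centralized and distributed operation of distribution grids are studied in \cite{rafy}, and one-time bumpless transfer between distributed realizations in \cite{bumpless}. We know of no convergence criterion or rate for line-constrained frequency control that alternates arbitrarily between a center and a distributed backup.

\subsection{Contribution}

As in \cite{liu}, we use DC power flow, quadratic costs, a constant post-fault imbalance, unsaturated actuators and ideal links between neighbors. The line limits are feasible and are imposed in steady state. The results are as follows.
\begin{itemize}
\item With the proximal handover, the closed loop converges exponentially in the operating time of the center on every network. Under an eigenvector condition it converges exponentially in elapsed time. Both bounds are uniform over all measurable failure patterns, including partial failures. For complete outages, they yield a necessary and sufficient condition for convergence (Theorem 2).
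\item The unmodified laws of \cite{liu} are also settled. The fully-distributed law converges from every initial state exactly when the eigenvector condition holds, and then exponentially. The semi-distributed law always converges exponentially (Theorem 3). If the two alternate and the idle integrators are held, the frequencies, dispatch and flows always converge (Theorem 1).
\item The eigenvector condition holds for almost all gains, simultaneously for all feasible faults (Theorem 4). The transient in our bounds is linear in the initial distance. This order is optimal whenever some line has two distinct limits (Proposition 1).
\end{itemize}

\subsection{Organization}

Section II describes the model, and Section III the control laws and the handover rule. Section IV proves the results. Section V gives two analytic counterexamples, and Section VI concludes.

\section{State Model of MIDC System}

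The AC network is an oriented graph with $n$ buses and incidence matrix $C$. Its bus set $\N$ is partitioned into generator buses $\N_G$, HVDC buses $\N_D$ and passive buses $\N_P$. The actuated buses form $\N_A=\N_G\cup\N_D$. The buses under the authority of the center form $\N_C=\N_G\cup\N_P$. Let $B$ be the diagonal matrix of line susceptances, and let $L=CBC^T$.

Write $q_i$ for the deviation of unit $i\in\N_A$ from its scheduled power, and set $q_i=0$ on $\N_P$. Let $g\in\R^n$ be the constant post-fault injection, including the scheduled powers. With line flows $P\in\range(BC^T)$, frequency deviations $\omega$ and control orders $u$, the model of \cite{liu} reads
\begin{subequations}\label{plant}
\begin{align}
\dot P&=BC^T\omega,\label{p1}\\
M_i\dot\omega_i+D_i\omega_i&=g_i+q_i-(CP)_i,&&i\in\N_G,\label{p2}\\
0&=g_i+q_i-(CP)_i,&&i\notin\N_G,\label{p3}\\
T_i\dot q_i&=-q_i+u_i,&&i\in\N_A.\label{p4}
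\end{align}
\end{subequations}

\textbf{Assumption 1:} The graph is connected, $\N_G$ and $\N_D$ are nonempty, and the susceptances and the constants $M_i,D_i,T_i$ are positive.

We use three standard consequences. The kernel of $L$ is spanned by the all-ones vector $\one$. Every proper principal submatrix of $L$ is positive definite. The matrix $C$ is injective on $\range(BC^T)$.

Each line may have an upper limit, a lower limit, both or neither. For an angle vector $\varphi$, we collect the $m$ limits as $F\varphi\le h$. Each row $F_j$ is plus or minus a row of $BC^T$, so $F\one=0$.

\section{Distributed Emergency Frequency Control with Handover}

This section recalls the control objective, writes both control laws in one form, and specifies what happens when the center fails or recovers.

\subsection{Optimal Emergency Frequency Control Problem}

Let $\alpha_i>0$ be the cost coefficient of unit $i$; for HVDC links it is called $\beta_i$ in \cite{liu}. The target dispatch solves
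\begin{equation}\label{opt}
\min_{q,\varphi}\ \sum_{i\in\N_A}\tfrac12\alpha_iq_i^2\qquad\text{s.t.}\quad L\varphi=g+q,\quad F\varphi\le h.
\end{equation}

\textbf{Assumption 2:} The constraints of \eqref{opt} admit a solution.

Assumptions 1 and 2 are in force throughout. The optimal $q^*$ is unique, and $\varphi^*$ is unique up to a multiple of $\one$. Hence the flows $P^*=BC^T\varphi^*$ and the slacks $s=h-F\varphi^*\ge0$ are unique. Since the constraints are affine, multipliers exist. They are the solutions $(\lambda,\gamma)$ of
\begin{equation}\label{kkt}
\lambda_i=-\alpha_iq_i^*\ \ (i\in\N_A),\qquad L\lambda=F^T\gamma,\qquad\gamma\ge0,\qquad s^T\gamma=0,
\end{equation}
and need not be unique. We divide the limits into slack, binding and weakly binding ones:
\[
\J_s=\{j:s_j>0\},\qquad
\J_b=\{j:\gamma_j>0\text{ for some solution of \eqref{kkt}}\},\qquad
\J_w=\{1,\dots,m\}\setminus(\J_s\cup\J_b).
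\]

\subsection{Control Laws and Handover Rule}

Let $S(t)\subseteq\N_C$ be the set of buses that the center serves at time $t\ge0$. The \emph{failure pattern} $S(\cdot)$ is only assumed to be measurable. Normal operation is $S=\N_C$, and a complete outage is $S=\varnothing$.

Each bus keeps integrators $(\lambda_i,\varphi_i)$ and announces values $(\hat\lambda_i,\hat\varphi_i)$. With positive diagonal gains $K^\lambda,K^\varphi,K^\gamma$, the controller is
\begin{subequations}\label{ctrl}
\begin{align}
u_i&=-(\omega_i+\hat\lambda_i)/\alpha_i,\qquad i\in\N_A,\label{c1}\\
\dot\lambda&=K^\lambda(g+q-L\hat\varphi),\label{c2}\\
\dot\varphi&=K^\varphi(L\hat\lambda-F^T\gamma),\label{c3}\\
\dot\gamma_j&=K_j^\gamma\,[F_j\hat\varphi-h_j]^+_{\gamma_j},\qquad\gamma_j\ge0.\label{c4}
\end{align}
\end{subequations}
Here $[b]^+_a$ equals $b$ if $a>0$ or $b>0$, and $0$ otherwise. As in \cite{liu}, bus $i$ obtains $g_i+q_i$ from local measurements through \eqref{p2}--\eqref{p3}.

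A bus $i\notin S(t)$ announces its own integrators: $\hat\lambda_i=\lambda_i$ and $\hat\varphi_i=\varphi_i$. For $i\in S(t)$, the center solves
\begin{equation}\label{center}
(g+q-L\hat\varphi)_i=\kappa(\hat\lambda_i-\lambda_i),\qquad
(L\hat\lambda-F^T\gamma)_i=\kappa(\hat\varphi_i-\varphi_i),
\end{equation}
where $\kappa\ge0$ is fixed. The coefficient matrix $\left[\begin{smallmatrix}\kappa I&L_{SS}\\-L_{SS}&\kappa I\end{smallmatrix}\right]$ is invertible because $L_{SS}$ is positive definite. The integrators are never overwritten when $S(t)$ changes. There are three cases of interest.

\textit{1) Fully-Distributed Law}. For $S=\varnothing$, the parameter $\kappa$ plays no role, and \eqref{ctrl} is the fully-distributed law of \cite{liu}.

\textit{2) Semi-Distributed Law}. For $S=\N_C$ and $\kappa=0$, equations \eqref{ctrl}--\eqref{center} are the semi-distributed law of \cite{liu}. The integrators in $\N_C$ are then held constant.

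\textit{3) Proximal Handover}. For $\kappa>0$, the integrators of the served buses relax toward the values of the center. The center reads these integrators and still solves one linear system. Any $\kappa>0$ is allowed.

\subsection{Closed-Loop System}

The state is $z=(P,\omega^G,q,\lambda,\varphi,\gamma)$, where $\omega^G=(\omega_i)_{i\in\N_G}$. It lies in the affine space $\mathcal Z$ defined by $P\in\range(BC^T)$ and \eqref{p3}, and it satisfies $\gamma\ge0$. We write $|\cdot|$ for the Euclidean norm and use the inner product $\langle\cdot,\cdot\rangle$ associated with
\[
\|z\|^2=P^TB^{-1}P+\sum_{i\in\N_G}M_i\omega_i^2+\sum_{i\in\N_A}\alpha_iT_iq_i^2
+\lambda^T(K^\lambda)^{-1}\lambda+\varphi^T(K^\varphi)^{-1}\varphi+\gamma^T(K^\gamma)^{-1}\gamma.
\]
Differentiating \eqref{p3} gives
\begin{equation}\label{omega}
(L\omega)_i+\frac{\omega_i+\lambda_i+\alpha_iq_i}{\alpha_iT_i}=0\quad(i\in\N_D),\qquad(L\omega)_i=0\quad(i\in\N_P).
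\end{equation}
This is a positive definite system for $(\omega_i)_{i\notin\N_G}$. Thus $\omega$ is a linear function of $z$ that does not depend on $S$, and with this $\omega$ the dynamics preserve $\mathcal Z$. For each $S$, the discrepancy $\zeta=(\hat\lambda-\lambda,\hat\varphi-\varphi)$ is an affine function of $z$.

For $\eta\in\R^m$, let $\iota\eta$ be the vector whose $\gamma$-block is $K^\gamma\eta$ and whose other blocks vanish. Then $\langle\iota\eta,z\rangle=\eta^T\gamma$. The closed loop takes the form
\begin{gather}
\dot z=f_{S(t)}(z)+\iota\eta,\label{loop}\\
\gamma\ge0,\qquad\eta\ge0,\qquad\gamma^T\eta=0,\label{comp}
\end{gather}
where $f_S$ is the affine field obtained by omitting the projection in \eqref{c4}. We call $\eta$ the \emph{reaction}. Solutions are locally absolutely continuous, and differential relations are understood almost everywhere. The form \eqref{loop}--\eqref{comp} is equivalent to the projection because $\dot\gamma_j=0$ almost everywhere on $\{\gamma_j=0\}$.

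For locally integrable $b$, the scalar equation $\dot a=[b(t)]_a^+$ has the unique solution $a(t)=\xi(t)+\max\{0,\max_{t_0\le r\le t}(-\xi(r))\}$, where $\xi(t)=a(t_0)+\int_{t_0}^tb$. The map $\xi\mapsto a$ is Lipschitz in the supremum norm. Picard iteration therefore gives a unique global solution of \eqref{loop}--\eqref{comp} from every initial time and state.

\section{Properties Analysis}

We first show that the physical variables always reach the optimum. We then determine when the whole state converges, and how fast. Define the nonempty polyhedron
\[
\Omega=\{z:\ P=P^*,\ \omega^G=0,\ q=q^*,\ L\varphi=g+q^*,\ (\lambda,\gamma)\text{ satisfies \eqref{kkt}}\}.
\]
For a solution starting at $t_0$, put $d(t)=\dist(z(t),\Omega)$ and $d_0=d(t_0)$. By convexity we can fix $z^\circ\in\Omega$ with $\gamma_j^\circ>0$ for all $j\in\J_b$. The letter $c$ denotes positive constants that may change from line to line. They depend on the system data, including $g$, $h$ and $\kappa$, but not on the failure pattern, the initial time or the initial state.

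\subsection{Optimality}

Define the dissipation
\[
W=\sum_{i\in\N_A}\alpha_i(q_i-q_i^*)^2+\sum_{i\in\N_G}D_i\omega_i^2+\kappa|\zeta|^2+s^T\gamma.
\]

\textbf{Lemma 1:} Let $\kappa\ge0$.
\begin{enumerate}
\item For each $S$ and $z,z'\in\mathcal Z$, with $\Delta$ denoting the difference of values at $z$ and $z'$,
\begin{equation}\label{mono}
\langle f_S(z)-f_S(z'),\Delta z\rangle=-\sum_{i\in\N_A}\alpha_i(\Delta q_i)^2-\sum_{i\in\N_G}D_i(\Delta\omega_i)^2-\kappa|\Delta\zeta|^2.
\end{equation}
\item At every $z^*\in\Omega$ we have $\omega=0$, $\zeta=0$ and $f_S(z^*)=-\iota s$ for all $S$. Every solution satisfies
\begin{equation}\label{energy}
\frac{d}{dt}\tfrac12\|z-z^*\|^2=-W-\eta^T\gamma^*.
\end{equation}
\item For $S\equiv\varnothing$, the equilibria are exactly the points of $\Omega$, and each has reaction $s$.
\item Suppose that $\dot z^\sharp=f_{S(t)}(z^\sharp)+\iota\eta^\sharp+e$, where $(\gamma^\sharp,\eta^\sharp)$ satisfies \eqref{comp}. Then the solution with $z(t_0)=z^\sharp(t_0)$ satisfies $\|z(t)-z^\sharp(t)\|\le\int_{t_0}^t\|e\|$.
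\end{enumerate}

\begin{proof}
1) By \eqref{p3}, $(C\Delta P)_i=\Delta q_i$ for $i\notin\N_G$. The cross terms containing $\Delta\omega$ therefore cancel, and the blocks $P,\omega^G,q$ contribute
\[
-\sum_{i\in\N_A}\alpha_i(\Delta q_i)^2-\sum_{i\in\N_G}D_i(\Delta\omega_i)^2-\Delta q^T\Delta\hat\lambda.
\]
The remaining blocks contribute
\[
\Delta\lambda^T(\Delta q-L\Delta\hat\varphi)+\Delta\varphi^T(L\Delta\hat\lambda-F^T\Delta\gamma)+\Delta\gamma^TF\Delta\hat\varphi.
\]
Substitute $(\Delta\lambda,\Delta\varphi)=(\Delta\hat\lambda,\Delta\hat\varphi)-\Delta\zeta$. Since $\zeta$ vanishes outside $S$, \eqref{center} turns this expression into $\Delta q^T\Delta\hat\lambda-\kappa|\Delta\zeta|^2$. Adding gives \eqref{mono}.

2) At $z^*$, the values $\omega=0$ and $\zeta=0$ solve \eqref{omega} and \eqref{center}. Substitution gives $f_S(z^*)=-\iota s$. Now \eqref{energy} follows from \eqref{mono} and $(\eta-s)^T(\gamma-\gamma^*)=-s^T\gamma-\eta^T\gamma^*$.

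3) Points of $\Omega$ are equilibria by 2). Conversely, \eqref{energy} forces $W=0$ at an equilibrium, so $q=q^*$, $\omega^G=0$ and $s^T\gamma=0$. Then \eqref{p1}--\eqref{p3} give $\omega=0$ and $P=P^*$. Equations \eqref{p4} and \eqref{c1}--\eqref{c3} give the remaining conditions defining $\Omega$. Finally, $\eta=h-F\varphi=s$.

4) We have $(\eta-\eta^\sharp)^T(\gamma-\gamma^\sharp)\le0$. With \eqref{mono}, this gives $\frac{d}{dt}\frac12\|z-z^\sharp\|^2\le\|e\|\,\|z-z^\sharp\|$, which integrates to the claim.
\end{proof}

Apply \eqref{energy} with the point of $\Omega$ nearest to $z(t)$. For $t'\ge t$ we obtain
\begin{equation}\label{fejer}
d(t')\le d(t),\qquad\|z(t')-z(t)\|\le2d(t),\qquad\int_t^\infty W\le\tfrac12d(t)^2.
\end{equation}

\textbf{Theorem 1:} Under Assumptions 1 and 2, for every $\kappa\ge0$, every measurable failure pattern and every initial state, $\omega(t)\to0$, $q(t)\to q^*$ and $P(t)\to P^*$.

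\begin{proof}
By \eqref{fejer}, $z$ is bounded. Hence $\dot z$ is bounded, and $z$ and $\omega$ are Lipschitz in time. The functions $q-q^*$ and $\omega^G$ are also square integrable, so they tend to zero. By \eqref{p2}, $\dot\omega^G$ is Lipschitz, and Barbalat's lemma gives $\dot\omega^G\to0$. Thus $CP\to g+q^*=CP^*$, so $P\to P^*$. A second application of Barbalat's lemma gives $BC^T\omega=\dot P\to0$. Together with $\omega^G\to0$, this yields $\omega\to0$.
\end{proof}

For $\kappa=0$, Theorem 1 shows that the two laws of \cite{liu} may alternate arbitrarily if the idle integrators are held. It gives no rate and does not assert convergence of the controller states.

\subsection{Exponential Convergence under Control Center Failures}

Define
\[
H=LK^\lambda L+\sum_{j\notin\J_s}K_j^\gamma F_j^TF_j.
\]

\textbf{Condition 1:} There are no $\nu>0$ and $\psi\in\R^n\setminus\{0\}$ such that
\begin{equation}\label{mode}
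K^\varphi H\psi=\nu^2\psi,\qquad(L\psi)_i=0\ \ (i\in\N_A),\qquad F_j\psi=0\ \ (j\in\J_w).
\end{equation}

The condition holds automatically when $\N_P=\varnothing$, since $L\psi=0$ implies $H\psi=0$. Let $a(t_0,t)$ be the \emph{operating time} of the center, that is, the measure of $\{r\in[t_0,t]:S(r)=\N_C\}$. Our main result is the following.

\textbf{Theorem 2:} Let Assumptions 1 and 2 hold, and let $\kappa>0$. There is $T_*>0$, depending only on the system data, such that the following statements hold for every measurable failure pattern.
\begin{enumerate}
\item Every solution satisfies
\begin{equation}\label{rate}
d(t)\le d_0\,\min\bigl\{1,\ 2^{\,1+2d_0-\tau(t)/T_*}\bigr\},\qquad t\ge t_0,
\end{equation}
with $\tau(t)=a(t_0,t)$. If Condition 1 holds, it also satisfies \eqref{rate} with $\tau(t)=t-t_0$. In either case, if $\tau(t)\to\infty$, then $z(t)$ tends to a point $z_\infty\in\Omega$, and $\|z(t)-z_\infty\|\le2d(t)$.
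\item If Condition 1 fails and $\{t:S(t)\ne\varnothing\}$ has finite measure, then the solution from some initial time and state does not converge. For $S\equiv\varnothing$, every neighborhood of $z^\circ$ then contains a nonconstant periodic orbit.
\end{enumerate}
In particular, suppose that $S(t)\in\{\varnothing,\N_C\}$ for all $t$. The solutions from all initial times and states converge if and only if Condition 1 holds or $a(0,\infty)=\infty$.

\medskip
The proof rests on two lemmas, one for each choice of $\tau$. Both use Hoffman's bound \cite{hoffman}: for matrices $R_1,R_2$ there is a constant $c$ such that, whenever $\mathcal P=\{x:R_1x=b_1,\ R_2x\le b_2\}$ is nonempty,
\[
\dist(x,\mathcal P)\le c\bigl(|R_1x-b_1|+|(R_2x-b_2)_+|\bigr)\quad\text{for all }x.
\]
The constant does not depend on $b_1,b_2$.

The first lemma compares the projected system with a single linear system. The reactions need not be small at each instant, but Hoffman's bound applied to time averages controls their integrals. Passing from an integral estimate to exponential decay is a classical device \cite{datko}. We state the lemma for a general field because it will be used twice.

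\textbf{Lemma 2:} Consider a finite-dimensional Euclidean affine space with an orthogonal block $\gamma\in\R^m$, weighted as above. Let $f$ be an affine field with linear part $-A$, where $\langle Av,v\rangle\ge0$ for all $v$. Suppose that the equilibria of $\dot z=f(z)+\iota\eta$ under \eqref{comp} form a nonempty set $\Omega$, and that all have the same reaction $s$. Define $d,\J_s,\J_b,\J_w,z^\circ$ from $\Omega$ and $s$ as before. Let $\Pi$ be the orthogonal projection that sets the coordinates $\gamma_j$, $j\in\J_s$, to zero. Let $\Pi_w$ be the orthogonal projection onto the coordinates $\gamma_j$, $j\in\J_w$. Assume that
\[
\Lambda=(\Pi A+\Pi_w)\big|_{\range\Pi}
\]
has no nonzero purely imaginary eigenvalue. Then for each $\mu>0$ there is $c$ with the following property. Suppose that $\dot z=f(z)+\iota\eta+w$ and \eqref{comp} hold for $t\ge t_0$, and that for every $z^*\in\Omega$,
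\begin{equation}\label{hyp}
\frac{d}{dt}\tfrac12\|z-z^*\|^2\le-\langle A(z-z^*),z-z^*\rangle-\mu\|w\|^2-s^T\gamma-\eta^T\gamma^*.
\end{equation}
Then $d(t_0+T)\le d_0/2$ whenever $T\ge c(1+d_0)$.

\begin{proof}
Take $t_0=0$. Note that $\Omega=\{z:f(z)=-\iota s,\ \gamma\ge0,\ s^T\gamma=0\}$. Let $z^*$ be the point of $\Omega$ nearest to $z(0)$. By \eqref{hyp}, $d$ is nonincreasing and $\|z(t)-z^*\|\le d_0$. Fix $T>0$ and put
\[
\Theta=d_0(1+d_0+\sqrt T).
\]
We will show that $\int_0^Td\le c\Theta$.

\textit{Step 1: Slack and binding limits.} Let $A^*$ be the adjoint of $A$. Since $A+A^*$ is positive semidefinite, $\|(A+A^*)v\|^2\le c\langle Av,v\rangle$. Integrating \eqref{hyp} and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{i1}
\int_0^T\Bigl(\|(A+A^*)(z-z^*)\|+\|w\|+\sum_{j\in\J_s}\gamma_j\Bigr)\le c\Theta.
\end{equation}
The polyhedron $\Omega\cap\{\gamma\ge\gamma^\circ\}$ contains $z^\circ$, and $z^*$ violates its inequalities by at most $|\gamma^\circ|$. By Hoffman's bound it contains a point $z^\flat$ with $\|z^\flat-z^*\|\le c$. Applying \eqref{hyp} at $z^\flat$ yields
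\[
\int_0^T\eta^T\gamma^\circ\le\tfrac12\|z(0)-z^\flat\|^2-\tfrac12\|z(T)-z^\flat\|^2
\le\|z(0)-z^\flat\|\,\|z(0)-z(T)\|\le2d_0(d_0+c).
\]
Therefore
\begin{equation}\label{i2}
\int_0^T\sum_{j\in\J_b}\eta_j\le c\Theta.
\end{equation}

\textit{Step 2: Weakly binding limits.} Let $\mathcal P$ be the polyhedron of pairs $(z,\eta)$ satisfying
\begin{gather*}
f(z)+\iota\eta=0,\qquad(A+A^*)(z-z^*)=0,\qquad\gamma\ge0,\qquad\eta\ge0,\\
\gamma_j=0\ \ (j\in\J_s),\qquad\eta_j=0\ \ (j\in\J_b).
\end{gather*}
It contains $(z^*,s)$. At any of its points, $\iota(\eta-s)=A(z-z^*)$. Since $s$ is supported on $\J_s$ and $\gamma^*$ on $\J_b$,
\[
0=\langle A(z-z^*),z-z^*\rangle=(\eta-s)^T(\gamma-\gamma^*)=\eta^T\gamma.
\]
Thus $z\in\Omega$ and $\eta=s$. In particular, $\gamma_j=\eta_j=0$ on $\mathcal P$ for $j\in\J_w$.

Let $\bar z,\bar\eta,\bar w$ be the averages over $[0,T]$. They satisfy the sign constraints. Because $f$ is affine,
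\[
f(\bar z)+\iota\bar\eta=\frac{z(T)-z(0)}{T}-\bar w.
\]
By \eqref{i1} and \eqref{i2}, $(\bar z,\bar\eta)$ violates each equation defining $\mathcal P$ by at most $c\Theta/T$. Its distance from $\mathcal P$ is therefore at most $c\Theta/T$, which implies
\begin{equation}\label{i3}
\int_0^T\sum_{j\in\J_w}(\gamma_j+\eta_j)\le c\Theta.
\end{equation}

\textit{Step 3: The linear system.} Put $v=\Pi(z-z^*)$. Since $\Pi\iota s=0$,
\[
\dot v=-\Lambda v+e,\qquad e=\Pi_wv-\Pi A(I-\Pi)(z-z^*)+\Pi\iota\eta+\Pi w.
\]
As $\gamma$ and $\eta$ are nonnegative, \eqref{i1}--\eqref{i3} give $\int_0^T\|e\|\le c\Theta$. The operator $\Lambda+\Lambda^*$ is positive semidefinite. Hence $\ker\Lambda=\ker\Lambda^*$, and $\Lambda$ restricts to an invertible operator on $(\ker\Lambda)^\perp$. By hypothesis, all eigenvalues of this restriction have positive real part. Let $v^\perp$ be the component of $v$ in $(\ker\Lambda)^\perp$. Variation of constants gives
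\begin{equation}\label{i4}
\int_0^T\|v^\perp\|\le c\Bigl(d_0+\int_0^T\|e\|\Bigr)\le c\Theta.
\end{equation}

\textit{Step 4: Distance to $\Omega$.} Let $k\in\ker\Lambda$. From $\langle\Lambda k,k\rangle=0$ we get $\Pi_wk=0$, and then $\Pi Ak=0$. Thus the $\gamma$-block of $k$ is supported on $\J_b$, and $Ak=\iota\rho$ with $\rho$ supported on $\J_s$. For small $\varepsilon>0$, the point $z^\circ+\varepsilon k$ is consequently an equilibrium with reaction $s+\varepsilon\rho$. All equilibria have reaction $s$, so $\rho=0$ and $Ak=0$.

It follows that the polyhedron $\{z:\gamma\ge0,\ \gamma_j=0\ (j\in\J_s),\ v^\perp=0\}$ lies in $\Omega$. It contains $z^*$, so Hoffman's bound gives $d\le c(\|v^\perp\|+\sum_{j\in\J_s}\gamma_j)$. By \eqref{i1} and \eqref{i4},
\[
T\,d(T)\le\int_0^Td\le c\,d_0(1+d_0+\sqrt T).
\]
Hence $d(T)\le d_0/2$ once $T\ge\max\{4c(1+d_0),16c^2\}$.
\end{proof}

We will repeatedly use one property of the plant. Consider \eqref{plant} and \eqref{c1} with $g=0$ on a time interval. Then
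\begin{equation}\label{chain}
q\equiv0,\ \ \omega^G\equiv0\quad\Longrightarrow\quad P\equiv0,\ \ \omega\equiv0,\ \ \hat\lambda_i\equiv0\ \ (i\in\N_A).
\end{equation}
Indeed, \eqref{p2}--\eqref{p3} give $CP=0$, so $P=0$. Then \eqref{p1} gives $\omega=0$, and \eqref{p4} gives the last assertion.

The second lemma does not need Condition 1. It shows that the state cannot remain far from $\Omega$ without dissipation while the center operates.

\textbf{Lemma 3:} Let $\kappa>0$. There is $c$ such that every solution of \eqref{loop}--\eqref{comp} satisfies $d(t_1)\le d_0/2$ whenever $a(t_0,t_1)\ge c(1+d_0)$.

\begin{proof}
Put $Y=|q-q^*|^2+|\omega^G|^2+|\zeta|^2+\sum_{j\in\J_s}\gamma_j^2$. We claim that there is $c$ such that, for all failure patterns and solutions,
\begin{equation}\label{obs}
d(t)^2\le c\Bigl(Y(t)+\int_t^{t+1}Y\Bigr)\quad\text{whenever }S(t)=\N_C.
\end{equation}
Suppose not. After shifting time, there are patterns $S_k$ with $S_k(0)=\N_C$ and solutions $z_k$ such that $\delta_k=\dist(z_k(0),\Omega)>0$ and
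\begin{equation}\label{small}
Y_k(0)+\int_0^1Y_k\le\delta_k^2/k.
\end{equation}
Let $z_k^*\in\Omega$ be nearest to $z_k(0)$, and set $v_k=(z_k-z_k^*)/\delta_k$. By \eqref{energy}, $\|v_k\|\le1$. At each time, $\zeta_k/\delta_k$ is one of finitely many linear functions of $v_k$, so it is uniformly bounded. For $j\notin\J_s$, the argument of the projection in \eqref{c4} equals $F_j(\hat\varphi_k-\varphi_k^*)$. Hence all coordinates of $v_k$, except possibly $\gamma_j$ with $j\in\J_s$, are uniformly Lipschitz. Along a subsequence they converge uniformly on $[0,1]$. By \eqref{small}, the excepted coordinates and $\zeta_k/\delta_k$ tend to zero both in $L^2(0,1)$ and at $t=0$.

Denote the limit by $(P,\omega^G,q,\lambda,\varphi,\gamma)$, with $\gamma_j=0$ for $j\in\J_s$. It is continuous, and \eqref{small} gives $q\equiv0$ and $\omega^G\equiv0$. Passing to the limit in the integrated equations shows that it satisfies \eqref{plant} and \eqref{c1}--\eqref{c3} with $g=0$ and $\zeta=0$. Put $y=L\lambda-F^T\gamma$. By \eqref{chain}, $P\equiv0$ and $\lambda_i\equiv0$ on $\N_A$. Then \eqref{c2} and \eqref{c3} give, in turn,
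\begin{equation}\label{onA}
(L\varphi)_i\equiv0,\qquad(LK^\varphi y)_i\equiv0,\qquad i\in\N_A.
\end{equation}
By continuity, these identities hold at $t=0$.

At $t=0$, the equations \eqref{center} also pass to the limit. They give $(L\varphi)_i=0$ and $y_i=0$ on $\N_C$. Thus $L\varphi(0)=0$, and $y(0)$ is supported on $\N_D$. The principal submatrix of $L$ on $\N_D$ is invertible, so \eqref{onA} forces $y(0)=0$.

We have shown that $z_k(0)$ satisfies every equation defining $\Omega$ up to $o(\delta_k)$. It satisfies $\gamma\ge0$ exactly. Hoffman's bound gives $\delta_k=o(\delta_k)$, a contradiction. This proves \eqref{obs}.

Now return to the given solution. For $j\in\J_s$ and $t\ge t_0$ we have $\gamma_j\le cd_0$ and $\gamma_j\le s^T\gamma/s_j$. Since $\kappa>0$, it follows that $Y\le c(1+d_0)W$. Integrate \eqref{obs} over $\{t\in[t_0,t_1]:S(t)=\N_C\}$ and use \eqref{fejer}:
\[
a(t_0,t_1)\,d(t_1)^2\le2c\int_{t_0}^\infty Y\le c'(1+d_0)d_0^2.
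\]
The lemma holds with the constant $4c'$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
1) We first check that Lemma 2 applies when Condition 1 holds. Take $f=f_\varnothing$ and $w=f_{S(t)}(z)-f_\varnothing(z)$. By \eqref{ctrl}, $w$ is a fixed linear function of $\zeta$, so $\mu\|w\|^2\le\kappa|\zeta|^2$ for some $\mu>0$. Lemma 1 gives the hypothesis on equilibria, the inequality \eqref{hyp}, and
\[
\langle Av,v\rangle=\sum_{i\in\N_A}\alpha_iq_i^2+\sum_{i\in\N_G}D_i\omega_i^2\quad\text{for }v=(P,\omega^G,q,\lambda,\varphi,\gamma).
\]
Suppose that $\Lambda v=-\mathrm{i}\nu v$ for a complex $v\ne0$ and a real $\nu\ne0$. Since $\operatorname{Re}\langle\Lambda v,v\rangle=0$, we have $q=0$, $\omega^G=0$ and $\gamma_j=0$ on $\J_w$. Apply \eqref{chain} to the real and imaginary parts of $e^{\mathrm{i}\nu t}v$. This gives $P=0$ and $\lambda_i=0$ on $\N_A$. The remaining equations are
\[
\mathrm{i}\nu\lambda=-K^\lambda L\varphi,\qquad
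\mathrm{i}\nu\varphi=K^\varphi(L\lambda-F^T\gamma),\qquad
\mathrm{i}\nu\gamma_j=K_j^\gamma F_j\varphi\ \ (j\notin\J_s),
\]
with $\gamma_j=0$ on $\J_s$. Thus $\varphi\ne0$, and eliminating $\lambda$ and $\gamma$ shows that $\varphi$ satisfies \eqref{mode}. Its real or imaginary part contradicts Condition 1. Hence Lemma 2 applies.

For either choice of $\tau$, Lemmas 2 and 3 now provide $T_*$ such that
\[
\tau(t')-\tau(t)\ge T_*(1+d(t))\quad\Longrightarrow\quad d(t')\le d(t)/2.
\]
The function $\tau$ is continuous and nondecreasing. By induction, $d(t)\le2^{-k}d_0$ once $\tau(t)\ge T_*\sum_{l=0}^{k-1}(1+2^{-l}d_0)$, and therefore once $\tau(t)\ge T_*(k+2d_0)$. Taking $k=\max\{0,\lfloor\tau(t)/T_*-2d_0\rfloor\}$ gives \eqref{rate}. If $\tau(t)\to\infty$, then \eqref{fejer} shows that $z(t)$ is Cauchy and gives the bound on $\|z(t)-z_\infty\|$.

2) Let $(\nu,\psi)$ satisfy \eqref{mode}. Define $z^\sharp$ by
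\[
\varphi^\sharp=\varphi^\circ+\varepsilon\psi\cos\nu t,\qquad
\lambda^\sharp=\lambda^\circ-\frac{\varepsilon}{\nu}K^\lambda L\psi\sin\nu t,\qquad
\gamma_j^\sharp=\gamma_j^\circ+\frac{\varepsilon}{\nu}K_j^\gamma F_j\psi\sin\nu t\ \ (j\notin\J_s),
\]
and keep all other coordinates at their values in $z^\circ$. The prices on $\N_A$ are constant, so the plant remains at equilibrium. For small $\varepsilon>0$, the multipliers in $\J_b$ stay positive and the limits in $\J_s$ stay slack. For $j\in\J_w$, both $\gamma_j^\sharp$ and $F_j\varphi^\sharp-h_j$ vanish. Substitution, using \eqref{mode}, shows that $z^\sharp$ is a nonconstant periodic solution for $S\equiv\varnothing$. Its orbit shrinks to $z^\circ$ as $\varepsilon\to0$.

For a general pattern, $z^\sharp$ satisfies part 4) of Lemma 1 with $e=f_\varnothing(z^\sharp)-f_{S(t)}(z^\sharp)$. This defect is bounded and vanishes when $S(t)=\varnothing$, so it is integrable. Choose $t_0$ such that $\int_{t_0}^\infty\|e\|$ is less than a quarter of the diameter of the orbit. The solution starting from $z^\sharp(t_0)$ stays within that distance of $z^\sharp$ and cannot converge.

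The final equivalence follows from 1) and 2).
\end{proof}

Setting $S\equiv\varnothing$ gives the corrected and strengthened form of \cite[Theorem 3]{liu} for the unmodified fully-distributed law. Under Condition 1, every trajectory converges exponentially to an optimal equilibrium. Otherwise, convergence fails arbitrarily close to $z^\circ$. Since \eqref{rate} holds from any initial time and state, it also applies after a dead zone has enabled the controller, provided that the controller stays enabled.

\subsection{Convergence of the Semi-Distributed Law}

Let $\kappa=0$ and $S\equiv\N_C$. The integrators in $\N_C$ are constant and do not affect the other variables. Delete them from $z$, from the norm and from $\Omega$, and call the result the \emph{reduced state}.

\textbf{Theorem 3:} Under Assumptions 1 and 2, the reduced state of the semi-distributed loop satisfies \eqref{rate} with $\tau(t)=t-t_0$, for some $T_*$ depending only on the system data. It converges to an optimal equilibrium. Condition 1 is not needed.

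\begin{proof}
We apply Lemma 2 to the reduced field with $w=0$. The deleted coordinates have zero velocity, so \eqref{mono} and \eqref{energy} remain valid. A reduced equilibrium, completed by $(\lambda,\varphi)=(\hat\lambda,\hat\varphi)$, is an equilibrium for $S\equiv\varnothing$ with the same reaction. By Lemma 1, the reduced equilibria are therefore exactly the projections of points of $\Omega$, and all have reaction $s$.

Suppose that $\Lambda v=-\mathrm{i}\nu v$ with real $\nu\ne0$. Let $(\hat\lambda,\hat\varphi)$ be obtained from $v$ through \eqref{center} with $g=0$. As in the preceding proof, $q$, $\omega^G$, $P$ and $(\gamma_j)_{j\in\J_w}$ vanish, and $\hat\lambda_i=0$ on $\N_A$. Equation \eqref{c2} gives $(L\hat\varphi)_i=0$ on $\N_D$, and \eqref{center} gives the same on $\N_C$. Thus $\hat\varphi$ is a multiple of $\one$. Then $\mathrm{i}\nu\gamma_j=K_j^\gamma F_j\hat\varphi=0$ for $j\notin\J_s$, so $\gamma=0$.

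Now $(L\hat\lambda)_i=0$ on $\N_C$ and $\hat\lambda_i=0$ on $\N_D$, which forces $\hat\lambda=0$. Finally, \eqref{c3} gives $\mathrm{i}\nu\varphi_i=0$ on $\N_D$. Hence $v=0$. Lemma 2 applies, and the induction in the proof of Theorem 2 completes the argument.
\end{proof}

\subsection{Choice of Gains and Length of the Transient}

Condition 1 involves the congested lines, which are not known before the fault. Nevertheless, one choice of gains can serve for all faults.

\textbf{Theorem 4:} Fix a network satisfying Assumption 1, the matrix $F$, and the gains $K^\lambda,K^\gamma$. For all $(K_i^\varphi)\in(0,\infty)^n$ outside a set of Lebesgue measure zero, Condition 1 holds simultaneously for all cost coefficients and all feasible $(g,h)$.

\begin{proof}
Only finitely many matrices $H$ can occur, so we fix one. It is positive semidefinite, and its kernel is spanned by $\one$. For nonempty $U\subseteq\N$, let
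\[
V_U=\{\psi:\ \psi_i=(H\psi)_i=0\ \ (i\notin U),\quad(L\psi)_i=0\ \ (i\in\N_A)\}.
\]
We claim that $\dim V_U<|U|$. Otherwise $V_U$ contains every vector supported on $U$. For $U=\N$, this would make a row of $L$ zero. For $U\ne\N$, the indicator $\one_U$ would satisfy $\one_U^TH\one_U=\one^TH\one_U=0$, although $\one_U\notin\ker H$. Both cases are impossible.

Suppose that a unit vector $\psi$ with support $U$ satisfies \eqref{mode}. Then $\psi\in V_U$, and
\[
K_i^\varphi=\nu^2\psi_i/(H\psi)_i,\qquad i\in U,
\]
with nonzero denominators. The right side is a smooth function of $(\psi,\nu)$ on an open subset of the product of the unit sphere of $V_U$ with $(0,\infty)$. This manifold has dimension $\dim V_U<|U|$, so its image in $\R^U$ has measure zero. Fubini's theorem and a finite union over $U$ and $H$ finish the proof.
\end{proof}

Thus each bus may draw $K_i^\varphi$ independently and uniformly from an arbitrarily short interval around its nominal gain. With probability one, the proximal handover then gives exponential convergence for every feasible fault, every initial state and every failure pattern.

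The bound \eqref{rate} allows a transient of length proportional to $d_0$. This cannot be avoided, because a large multiplier unwinds at bounded speed. The same mechanism appears in the counterexample of \cite{tang}.

\textbf{Proposition 1:} Suppose that some line has a lower limit and a strictly larger upper limit. There are initial states with arbitrarily large $d_0$ such that $d(t)\ge d_0-\|\iota s\|(t-t_0)$ for every $\kappa\ge0$ and every failure pattern.

\begin{proof}
Start from a point of $\Omega$ and add $r>0$ to both multipliers of that line. Call the result $z_0$. At least one of the two limits is slack, so $d_0\to\infty$ as $r\to\infty$. The vector $F^T\gamma$ is unchanged, so $f_S(z_0)=-\iota s$ for every $S$. Apply part 4) of Lemma 1 with $z^\sharp\equiv z_0$, $\eta^\sharp=0$ and $e=\iota s$. It gives $\|z(t)-z_0\|\le\|\iota s\|(t-t_0)$.
\end{proof}

For such systems, no bound $d(t)\le c\,d_0e^{-(t-t_0)/T_*}$ can hold with constants independent of the initial state.

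\section{Case Study}

Two small systems, treated analytically, show why Condition 1 and a handover rule are needed.

\subsection{Undamped Oscillation at Passive Buses}

Consider a star with unit susceptances. Its hub is generator bus 1, and its leaves are HVDC bus 2 and passive buses 3 and 4. Take uniform gains $K^\lambda=k_1I$ and $K^\varphi=k_2I$; the simulations of \cite{liu} also use uniform gains. Suppose that any limits on lines 1--3 and 1--4 are slack.

The vector $\psi=(0,0,1,-1)^T$ satisfies $L\psi=\psi$ and produces no flow on line 1--2. It therefore solves \eqref{mode} with $\nu^2=k_1k_2$. By Theorem 2, the fully-distributed loop has periodic orbits arbitrarily close to an equilibrium.

If the two lines have no limits, every solution of that loop satisfies
\[
\frac{d}{dt}(\lambda_3-\lambda_4)=k_1\bigl(g_3-g_4-(\varphi_3-\varphi_4)\bigr),\qquad
\frac{d}{dt}(\varphi_3-\varphi_4)=k_2(\lambda_3-\lambda_4).
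\]
This is an undamped oscillator, so the initial states of convergent trajectories contain no open set. Hence \cite[Theorem 3]{liu} fails on this network, although the physical variables converge by Theorem 1. The gap in its proof lies in the analysis of the invariant set. There the primal velocity is identified with the gradient of the Lagrangian at the equilibrium multipliers, whereas it is determined by the current multipliers.

\subsection{Instability of a Reset Handover}

A natural way to combine the unmodified laws is to restart the local integrators, at each failure, from the last values computed by the center. We show that this can make the frequency unbounded.

Join generator bus 1 and HVDC bus 2 by one line without limits. Let $g=0$ and
\[
B=M_1=D_1=T_1=T_2=\alpha_1=K_2^\lambda=1,\qquad\alpha_2=3,\qquad K_1^\lambda=K_1^\varphi=K_2^\varphi=\varepsilon.
\]
There are no passive buses, so for $\varepsilon>0$ each law alone converges exponentially by Theorems 2 and 3. We have $P=-q_2$ and $\omega_2=\omega_1+\dot q_2$. With $\chi=\varphi_1-\varphi_2$, the fully-distributed loop is
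\begin{gather}
\dot\omega_1=-\omega_1+q_1+q_2,\quad
\dot q_1=-q_1-\omega_1-\lambda_1,\quad
4\dot q_2=-3q_2-\omega_1-\lambda_2,\quad
\dot\lambda_2=q_2+\chi,\label{ex}\\
\dot\lambda_1=\varepsilon(q_1-\chi),\qquad\dot\chi=2\varepsilon(\lambda_1-\lambda_2).\nonumber
\end{gather}
The semi-distributed loop is \eqref{ex} with $(\lambda_1,\chi)=(\lambda_2,q_1)$. The reset assigns these same values at the start of each outage.

Let outages of length $t_f$ alternate with operating periods of length $t_r$. Let $\Phi(\varepsilon,t_f,t_r)$ be the matrix that maps $x=(\omega_1,q_1,q_2,\lambda_2)$ from the start of one outage to the start of the next. It is continuous in its arguments, including at $\varepsilon=t_r=0$.

For $\varepsilon=0$, the pair $(\lambda_1,\chi)$ is constant during an outage. The homogeneous part of \eqref{ex} is Hurwitz. Indeed, $\frac12(\omega_1^2+q_1^2+4q_2^2+\lambda_2^2)$ has derivative $-\omega_1^2-q_1^2-3q_2^2$, and this vanishes identically only for $x=0$. Thus $x$ tends to the steady state
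\[
X(\lambda_1,\chi)=\Bigl(-\frac{\lambda_1+\chi}{2},\ \frac{\chi-\lambda_1}{2},\ -\chi,\ \frac{\lambda_1+7\chi}{2}\Bigr).
\]
As $t_f\to\infty$, the matrix $\Phi(0,t_f,0)$ therefore tends to the map $x\mapsto X(\lambda_2,q_1)$. The nonzero eigenvalues of this map are those of
\[
\frac12\begin{bmatrix}1&7\\-1&1\end{bmatrix},
\]
namely $(1\pm\mathrm{i}\sqrt7)/2$. They are simple and have modulus $\sqrt2$. The eigenvectors $X(7,\pm\mathrm{i}\sqrt7)$ have nonzero $\omega_1$-component.

Fix a large $t_f$, and then small positive $\varepsilon$ and $t_r$. By continuity of simple eigenpairs, $\Phi$ has an eigenvalue of modulus greater than one whose eigenvector has nonzero $\omega_1$-component. The real or imaginary part of that eigenvector, scaled to be arbitrarily small, is an initial state with unbounded frequency.

For the same gains and outages, holding the integrators restores convergence of the frequency by Theorem 1. The proximal handover makes the convergence exponential by Theorem 2.

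\section{Conclusion}

For the linearized MIDC model with quadratic costs and feasible line limits, we have analyzed EFC across failures and recoveries of the control center. With the proximal handover and complete outages, all trajectories converge exactly when Condition 1 holds or the center operates for an infinite total time. Convergence is exponential in elapsed time or in operating time, respectively, and Condition 1 holds for almost all gains. The same analysis corrects and strengthens the stability statements for the two unmodified laws of \cite{liu}. We have not computed the time constant $T_*$, which may depend on the fault and on $\kappa$. Nonlinear power flow, actuator saturation, communication delays and line limits during the transient are outside the present results.

\end{document}
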